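# All-Path Reachability Logic: Completeness without Expressiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that all-path reachability logic can be complete where reachability has no first-order encoding. We consider languages whose configurations consist of a control state and a fixed number of vertices of an infinite cubic graph. We construct a graph with a decidable first-order theory over which the proof system of Ştefănescu et al. is complete for every finite unconditional semantics. Yet, for one such semantics, the predicate used in their completeness proof is not definable in any expansion with a decidable theory, either of this graph or of an elementarily equivalent one. The construction rests on a theorem about disjoint unions of two-sided cubic expanders with girth tending to infinity: first-order logic with adjacency and a same-component relation is closed under transitive closure on every such union. With that relation available, conditional rules with a single one-step premise reduce to unconditional rules. With two premises, no sound effective proof system is relatively complete over any such union whose theory is decidable.

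## 1. Introduction

All-path reachability logic derives partial-correctness properties of non-deterministic programs from an operational semantics. Ştefănescu, Ciobâcă, Mereuţă, Moore, Roşu and Şerbănuţă [1] prove it relatively complete when the configuration model contains $(\mathbb N,+,\times)$ and an injection of configurations into $\mathbb N$. Following Cook [2], they encode a weakest precondition, called *coreach*, in first-order logic (FOL) and use it as an invariant. They leave conditional rules open, expecting these to need a richer model.

It is natural to ask how much of this is necessary. For Hoare logic, Bergstra and Tucker [3] showed that completeness does not imply *expressiveness*, that is, definability of weakest preconditions. However, their example is a nonstandard model of true arithmetic. It inherits its proofs from an elementarily equivalent model in which the encoding works.

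Here we give a model whose completeness cannot be inherited in that way, nor from an expansion with a decidable theory. Our programs move variables along the edges of a graph. Edges have no names, so a program can choose a neighbour but cannot record which one it chose. On expanders of large girth, this leaves enough freedom to reroute long executions. We use that freedom to obtain invariants. We then add, very sparsely, components on which *coreach* encodes the halting problem.

Sections 2 and 3 introduce the logic and the models. Section 4 proves the theorem on transitive closure. Section 5 treats completeness, and Section 6 treats conditional rules.

**Contributions.** For configurations made of finite control and finitely many vertex variables, we prove the following.

1. There is a cubic graph with a decidable theory over which the proof system is complete for all finite unconditional semantics. For one of them, defining *coreach* makes the theory undecidable, in any expansion of any elementarily equivalent model (Theorem 5.3).
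2. Over every union of two-sided cubic expanders with girth tending to infinity, the proof system is complete for all finite unconditional semantics (Theorem 5.2). With the same-component relation added, transitive closures of definable relations are definable (Theorem 4.1).
3. Over these unions, with that relation, rules with one premise need no richer model. Rules with two premises can need one with an undecidable theory, and their valid properties are not recursively enumerable (Theorem 6.1). Premises here are single transitions.

## 2. Reachability Logic

We recall what we need from [1]. A *configuration model* is a many-sorted algebra with a sort $\mathit{Cfg}$. A *pattern* is a FOL formula in which a term of sort $\mathit{Cfg}$ may serve as a predicate, meaning that the current configuration equals that term. Patterns thus express exactly the first-order properties of a configuration and a valuation.

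A *semantics* $\mathcal S$ is a finite set of rules $\varphi_l\Rightarrow\varphi_r$. There is a transition $\gamma\to\gamma'$ when, for some rule and some valuation, $\gamma$ matches $\varphi_l$ and $\gamma'$ matches $\varphi_r$. A finite path is *complete* if its last configuration has no successor.

Under a given valuation, $\mathit{coreach}_\varphi$ is the set of configurations from which every complete path contains a match of $\varphi$. The rule $\varphi\Rightarrow^\forall\varphi'$ is *valid* if, under every valuation, every match of $\varphi$ belongs to $\mathit{coreach}_{\varphi'}$.

The proof system derives sequents $\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'$, where $\mathcal A$ and $\mathcal C$ are sets of rules, omitted when empty. We use seven of its eight proof rules.

- **Step** derives the sequent if every match of $\varphi$ matches a left-hand side of $\mathcal S$ and all its successors match $\varphi'$.
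- **Axiom** derives any member of $\mathcal A$.
- **Reflexivity** derives $\mathcal A\vdash\varphi\Rightarrow^\forall\varphi$.
- **Transitivity** derives $\mathcal A\vdash_{\mathcal C}\varphi_1\Rightarrow^\forall\varphi_3$ from $\mathcal A\vdash_{\mathcal C}\varphi_1\Rightarrow^\forall\varphi_2$ and $\mathcal A\cup\mathcal C\vdash\varphi_2\Rightarrow^\forall\varphi_3$.
- **Case Analysis** takes the disjunction of two left-hand sides with the same right-hand side.
- **Consequence** strengthens the left-hand side and weakens the right-hand side.
- **Circularity** derives $\mathcal A\vdash_{\mathcal C}\mu$ from $\mathcal A\vdash_{\mathcal C\cup\{\mu\}}\mu$.

Side conditions are answered by the first-order theory of the model. The system is sound for weakly well-defined semantics [1], which include all sets of rules $l\wedge b\Rightarrow l'$ with terms $l,l'$. It is *complete* if every valid rule is derivable with $\mathcal A$ and $\mathcal C$ empty.

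## 3. Graphs as Configuration Models

**Definition 3.1.** A graph $G=(V,E)$ is **admissible** if it is a disjoint union of infinitely many finite connected cubic graphs and, for each $g$, only finitely many components have girth at most $g$. We write $G_{\le g}$ for the union of those components.

It is **effective** if $G_{\le g}$ is computable from $g$. It is an **expander union** if, for some $\varepsilon>0$ and all but finitely many components, every adjacency eigenvalue other than $3$ lies in $[-3+\varepsilon,3-\varepsilon]$.

There are connected cubic graphs of arbitrarily large girth whose nontrivial eigenvalues have absolute value at most $2.9$ [6, Theorem 1.10]. Exhaustive search therefore yields an effective expander union.

We write $d$ for distance and $x\sim y$ for membership in the same component. The structure $G^\sim$ is $(V,E,\sim)$. "Definable" always means first-order definable without parameters.

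A *model over* $G$, or over $G^\sim$, has a sort of vertices, a sort of Booleans, the characteristic functions of the relations, and configurations $\langle q,x_1,\dots,x_k\rangle$. The control state $q$ ranges over a finite set. Each semantics chooses this set and $k$ freely. Splitting on control states and Booleans translates formulas about the model into formulas about the graph, uniformly in $G$.

For example, take the single rule
$$\langle q,x,y\rangle\wedge x\ne y\wedge E(x,x')\Rightarrow\langle q,x',y\rangle .$$
Its shortest complete paths have unbounded length, and $\mathit{coreach}_{\mathit{false}}$ is the relation $x\not\sim y$.

Let $\mathbb T$ be the infinite cubic tree. We use three elementary facts.

- Every isometry between finite subsets of $\mathbb T$ extends to an automorphism.
- In a cubic graph of girth greater than $4t$, balls of radius $t$ are isometric to balls of $\mathbb T$, and coverings by $\mathbb T$ preserve distances up to $2t$.
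- A locally injective homomorphism from a subtree of $\mathbb T$ to a connected cubic graph extends to a covering.

Suppose that $G$ and $G'$ are admissible and $G_{\le g}=G'_{\le g}$. For tuples $a$ in $G$ and $b$ in $G'$, write $a\equiv_{r,g}b$ if:

- $a_i=b_i$ whenever either of them lies in $G_{\le g}$;
- $\min(d(a_i,a_j),r)=\min(d(b_i,b_j),r)$ for all $i,j$.

Write $a\equiv^\sim_{r,g}b$ if, in addition, the tuples have the same $\sim$-pattern. A relation on $G$ is **local** if it is invariant under some $\equiv^\sim_{r,g}$. The next lemma is a form of the usual locality of FOL [15].

**Lemma 3.2.** *The following hold for admissible graphs, both for $G$ with $\equiv$ and for $G^\sim$ with $\equiv^\sim$.*

1. *From a formula one can compute $r,g$ such that equivalent tuples, possibly in different graphs, agree on it.*
2. *A relation invariant under some such equivalence and under all automorphisms of $G$ is definable.*
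3. *If $G$ is effective, the theory is decidable.*

*Moreover, local relations are closed under Boolean operations and projection, and there are countably many of them.*

*Proof.* Given $k,r,g$, put $r'=4r$ and $g'=\max(g,8r,k3^r)$. Let $a,b$ be $(r',g')$-equivalent $k$-tuples and let $u$ be a vertex. We find $v$ such that $au$ and $bv$ are $(r,g)$-equivalent.

If $u\in G_{\le g'}$, take $v=u$. Otherwise, suppose that $d(u,a_i)<r$ for some $i$. The coordinates in the balls of radius $2r$ about $a_i$ and $b_i$ correspond isometrically. Extend this correspondence to the balls, and let $v$ be the image of $u$. All other coordinates are at distance greater than $r$ from $u$ and $v$, respectively.

In the remaining case, choose $v$ at distance at least $r$ from all of $b$, in a component of girth greater than $g'$. Any such component has room, since it has more than $k3^r$ vertices. We can therefore respect the $\sim$-pattern.

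This extension property gives (1), by induction on formulas, and closure under projection. Boolean closure is immediate. Countability holds because each equivalence has finitely many classes.

For (2), the relation is defined by a formula $\chi(x,p)$ whose parameters $p$ enumerate $G_{\le g}$. Any tuple with the same atomic diagram as $p$ spans a union of components of girth at most $g$, so it also enumerates $G_{\le g}$. It is thus an automorphic image of $p$. Quantifying existentially over these tuples removes the parameters.

For (3), to evaluate $\exists y\,\psi(a,y)$, take $g$ from (1) for $\psi$. It suffices to try the vertices of $G_{\le g}$, of the components meeting $a$, and of one further component. ∎

## 4. Encoding Transitive Closure on Expanders

Throughout this section, $G$ is an expander union, and paths have positive length.

**Theorem 4.1 (Transitive closure).** *If $\rho\subseteq V^k\times V^k$ is local, so is its transitive closure $\rho^+$. In particular, if $\rho$ is definable in $G^\sim$, so is $\rho^+$.*

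We first outline the argument. State elimination reduces the problem to paths along which the coordinates form widely separated blocks of fixed shapes. Each block traces a strand through the graph. Since edges have no names, a strand can be straightened and then laid along any sufficiently long non-backtracking walk. Expansion provides such walks, of all large lengths, for all strands at once and without collisions. Consequently, a block that can travel far can travel anywhere in its component, and this is a local condition.

### 4.1. Separated Walks

A *non-backtracking walk* is a sequence of consecutive directed edges in which no edge is followed by its reverse. Each step passes from one edge to the next.

**Lemma 4.2.** *For all $p,s$ there is $B$ with the following property. Let $C$ be a component of girth greater than $B$. Take at most $p$ pairs $(e_i,e_i')$ of directed edges of $C$, all these edges being at mutual distance at least $B$. Then there are vertex sets $U_i$, at mutual distance at least $s$, such that $U_i$ contains a non-backtracking walk of $\ell$ steps from $e_i$ to $e_i'$ for every $\ell\ge\ell(C)$. The threshold $\ell(C)$ depends only on $C$.*

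*Proof.* Let $M$ be the number of directed edges, and let $K$ be the transition matrix of the random non-backtracking walk. We first recall why, when $B$ is large,
$$|K^t(e,f)-1/M|\le A\vartheta^t, \tag{1}$$
with $A\ge1$ and $\vartheta<1$ depending only on $\varepsilon$ (compare [8]).

For an adjacency eigenvector with eigenvalue $\lambda$, let $h$ and $h'$ give its values at the head and at the tail of each edge. Then $Kh=(\lambda h-h')/2$ and $Kh'=h$. An orthogonal eigenbasis thus gives mutually orthogonal $K$-invariant spaces of dimension at most two. On their orthogonal complement, $K$ is $-1/2$ times edge reversal.

The eigenvalue $3$ gives the constants. On each other space, the eigenvalues of $K$ solve $2z^2-\lambda z+1=0$, so their moduli are at most some $\mu<1$ depending only on $\varepsilon$. As $K$ is doubly stochastic, its norm is at most one. Unitary triangularization then bounds the norm of $K^t$ on that space by $\mu^t+t\mu^{t-1}$. This proves (1).

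Let $n=O(\log M)$ be least with $A\vartheta^n\le1/(2M)$. For each $i$, choose three non-backtracking walks uniformly at random: two from $e_i$ to itself, of $2n$ and $2n+1$ steps, and one from $e_i$ to $e_i'$, of $2n$ steps. Make all choices independently. Let $U_i$ consist of the vertices of these three walks. Concatenating them gives every length from $4n^2+2n$ onwards.

The *depth* of a position in a walk is the number of steps to the nearer end. There are at least $n$ steps to the other end, and all entries of $K^t$ for $t\ge n$ lie between $1/(2M)$ and $3/(2M)$. Hence a position of depth $j$ holds any given edge with probability at most $3(1/M+A\vartheta^j)$.

Consider two positions belonging to different indices $i$, and let $j$ be the larger depth. Their edges can be at distance less than $s$ only if $2j+s>B$. Let $\kappa$, depending only on $s$, bound the number of directed edges at distance less than $s$ from a given edge. There are at most $6p$ positions of each depth. By independence, separation fails with probability at most
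$$108p^2\kappa\sum_{(B-s)/2<j\le n}(j+1)\,(1/M+A\vartheta^j).$$
Since $M>B$ and $n=O(\log M)$, this is less than one for large $B$. ∎

### 4.2. Types and Strands

Fix a nonprincipal ultrafilter on $\mathbb N$ and take the ultrapower of $G$, together with the integers and finite sequences. A star denotes the extension of a standard object. We use transfer and countable saturation.

A nonstandard vertex lies in an internal component of infinite girth. The vertices at finite distance from it form a copy of $\mathbb T$, which we call its *tree*. Each nonstandard component contains infinitely many trees.

The *type* of a tuple records its standard coordinates, its finite distances and its $\sim$-pattern. Membership in the extension of a local relation depends only on the type. The nonstandard coordinates fall into *blocks*, one for each tree that they meet. The number of blocks is the *rank* of the type.

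For a type $\tau$, let $N_D(\tau)$ consist of the tuples that satisfy the following conditions:

- they have the standard coordinates, the distances within blocks and the $\sim$-pattern prescribed by $\tau$;
- their blocks, indexed as in $\tau$, are at mutual distance greater than $D$;
- these blocks lie in components of girth greater than $D$.

For standard $D$, this is a local set. For infinite $D$, it is an internal set all of whose members have type $\tau$.

Until the end of Section 4.3, fix $\tau$ and a relation $\sigma$ invariant under $\equiv^\sim_{r,g}$. Enlarge $g$ so that $G_{\le g}$ contains the standard coordinates of $\tau$. Let $\delta$ bound the diameters of its blocks, and put $c=5\delta+r$.

Consider a $\sigma$-path inside $N_D(\tau)$, where $D\ge\max(g,4c)$. Two blocks at consecutive times are *linked* if their distance is less than $r$. A block has at most one link in each direction, because $D\ge2r+\delta$. A *strand* is a maximal chain of linked blocks. Its *diameter* is that of the set of all its vertices.

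The invariance of $\sigma$ gives the following principle.

**Replacement.** Changing the blocks of the path produces another $\sigma$-path, provided that:

- each block, and each union of two linked blocks, keeps its distance matrix;
- blocks of different strands at equal or consecutive times remain at distance at least $r$;
- the components are changed by a permutation of those of girth greater than $g$.

A *copy* of a strand is a sequence of blocks satisfying the first condition.

**Lemma 4.3.** *A finite strand of diameter $\Delta$ has a copy in $\mathbb T$ lying within distance $2c$ of a geodesic $P$ of length at least $\Delta/(2c)-1$. Its first and last blocks lie within distance $c$ of the first and last vertices of $P$, respectively.*

*Proof.* Call the first coordinate of a block its *anchor*. Cut the strand into legs, with consecutive legs sharing one block. A leg ends as soon as its current anchor is at distance at least $2\delta+1$ from its initial anchor. This gives $p$ finished legs and one final unfinished leg, possibly a single block.

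Each leg lies within distance $c$ of its initial anchor, so it embeds isometrically in $\mathbb T$. Also, $\Delta\le2c(p+1)$.

Embed the legs successively so that they agree on shared blocks, and let $y_0,\dots,y_p$ be their initial anchors. We can arrange that $[y_j,y_{j+1}]$ and $[y_j,y_{j-1}]$ share at most $\delta$ edges. If they share more, apply to the new leg an automorphism exchanging two outward branches at their common vertex at distance $\delta$ from $y_j$. This fixes the ball of radius $\delta$ about $y_j$, and hence the shared block.

Each segment $[y_j,y_{j+1}]$ has at least $2\delta+1$ edges, so at least one survives cancellation at its two ends. Thus $P=[y_0,y_p]$ has length at least $p$ and passes within distance $\delta$ of every $y_j$. The remaining claims follow. ∎

### 4.3. Rerouting Paths

Let $W$ be the union of the sets ${}^*\theta$ over all local $\theta\subseteq\sigma^+$. It contains ${}^*\sigma$. It is transitive because local relations are closed under composition.

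Consider an internal $\sigma$-path in $N_D(\tau)$, with $D$ infinite. A strand is *pinned* if it is present at the first and last times and has finite diameter. A pair $(a,b)$ of tuples of type $\tau$ is a *clean copy* of the endpoints if:

- it has their joint $\sim$-pattern;
- the two end blocks of each pinned strand keep their joint distance matrix;
- any other two blocks of $(a,b)$ lie in different trees.

**Lemma 4.4.** *Every clean copy of the endpoints belongs to $W$.*

*Proof.* Let $\Lambda\ge c$ be a standard bound on the diameters of pinned strands. Take $B$ from Lemma 4.2 for $p=4k$ and $s=r+6\Lambda$. Choose a standard $D'$ sufficiently large in terms of $B,\Lambda,g,k$.

Let $\theta$ consist of the pairs in $N_{D'}(\tau)^2$ that satisfy the first two conditions above and in which any other two blocks are at distance greater than $D'$. This relation is local, and ${}^*\theta$ contains every clean copy. Fix a standard pair $(a,b)\in\theta$. We must construct a $\sigma$-path from $a$ to $b$.

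*Choosing a finite path.* Let $\ell$ bound $\ell(C)$ for the components containing blocks of $(a,b)$. By transfer, there is a finite $\sigma$-path in $N_{D'}(\tau)$ with the following properties:

- its endpoints have the same joint $\sim$-pattern as those of the internal path, and strands join the same pairs of end blocks;
- the strands corresponding to pinned ones, which we still call pinned, have diameter at most $\Lambda$ and the same joint distance matrices of end blocks;
- every other strand present at both ends has diameter at least $2c(\ell+2c+3)$.

Permute the components of girth greater than $D'$ so that the component of each end block goes to that of the corresponding block of $(a,b)$. We will place each strand in the image $C$ of its component.

*Preparing the strands.* As $D'\ge4\Lambda$, each pinned strand has an isometric copy in $C$ with the required end blocks.

Straighten every other strand by Lemma 4.3. Prolong its geodesic $P$ backwards if the strand is absent at the first time, and forwards if it is absent at the last time. In every case we can thus assume that $P$ has at least $\ell(C)+2c+2$ edges. Let $e$ and $e'$ be its $(c+1)$-st edges from the start and from the end, both directed along $P$.

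If the strand is present at the first time, choose a covering $f:\mathbb T\to C$ sending its first block to the corresponding block of $a$. Otherwise, $f$ is unconstrained and $f(e)$ can be any directed edge. Choose $f'$ likewise for the last time and $b$.

*Assigning regions.* In each component $C$ that is used, form the following pairs of edges:

- $(f(e),f'(e'))$ for each unpinned strand present at the first or last time, using a spare edge for an unconstrained entry;
- for each pinned strand, an edge at its anchor in $a$ together with a spare edge;
- $2k$ further pairs of spare edges.

There are at most $4k$ pairs. The constrained edges lie within distance $2c+1$ of blocks that are more than $D'$ apart. As $C$ has more than $D'$ vertices, we can choose the spare edges greedily so that all the edges are at mutual distance at least $B$. Lemma 4.2 gives a region $U_i$ for each pair.

It remains to assign the strands absent at both ends. Treat them in order of starting time. Each is present at a time equal or adjacent to a time of at most $2k-1$ previously treated strands. We can therefore distribute them among the last $2k$ pairs so that two strands sharing a pair never occur at equal or consecutive times. Choose their coverings $f,f'$ to match the assigned pair.

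*Placing the strands.* For an unpinned strand, use $f$ on $e$ and the half-tree behind it, and use $f'$ on $e'$ and the half-tree ahead of it. Map the part of $P$ from $e$ to $e'$ to a non-backtracking walk of the same length in the assigned region. This map is locally injective, so it extends to a covering.

The image of the strand is a copy with the required end blocks, and it lies within distance $3c$ of its region. Each pinned strand lies within distance $\Lambda$ of its region. Strands in different regions are therefore at distance at least $r$. Replacement gives a $\sigma$-path from $a$ to $b$. ∎

The actual endpoints need not be clean, since one strand may finish near the place where another began. The next lemma handles this by cutting the path.

**Lemma 4.5.** *There are a standard $D$ and a local $\theta\subseteq\sigma^+$ containing the endpoints of every $\sigma$-path inside $N_D(\tau)$.*

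*Proof.* Suppose not. Enumerate the local subsets of $\sigma^+$. For each $D$, choose a path inside $N_D(\tau)$ whose endpoints lie in none of the first $D$ of them. Their ultraproduct is an internal path inside $N_D(\tau)$, for an infinite $D$, whose endpoints are outside $W$. We show that this is impossible.

Two blocks of a strand belong to the same *visit* if the part of the strand between them has finite diameter. A visit lies in one tree and occupies a convex set of times. Call it *initial* or *final* if it includes the first or last time, respectively. Different visits to one tree share no time.

Mark the first and last times. Then consider each pair consisting of an initial visit and a different final visit to the same tree. Let $J,J'$ be their sets of times. If some time belongs to neither, mark one such time.

Otherwise $J$ and $J'$ partition the times. Each is a countable increasing union of internal sets, obtained by bounding the diameter. By saturation, finitely many of these sets cover all times, so $J$ is internal. Mark its last element and the next time.

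Only finitely many times have been marked. Take each visit that includes a marked time and is neither initial nor final. Move it by an isomorphism to a fresh tree of the same component, using a different tree for each visit. The tuples at marked times still have type $\tau$, and the endpoints are unchanged.

Let $t<t'$ be successive marked times. If $t'=t+1$, linked blocks have moved together and all other blocks remain at distance at least $r$. The modified pair therefore belongs to ${}^*\sigma$.

If $t'>t+1$, the marking ensures that two blocks of the modified pair share a tree only when they belong to one visit. This happens exactly when their strand is pinned on the subpath from $t$ to $t'$. The modified pair is thus a clean copy of the endpoints of that subpath, and it belongs to $W$ by Lemma 4.4.

By transitivity, the endpoints of the whole path belong to $W$, a contradiction. ∎

### 4.4. Eliminating Intermediate Configurations

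*Proof of Theorem 4.1.* Call a local set $X\subseteq V^k$ *eliminable* if some local $\sigma\subseteq\rho^+$ contains the endpoints of every $\rho$-path whose interior points lie in $X$. The empty set is eliminable. We need to show that $V^k$ is.

Suppose that $\sigma$ witnesses the eliminability of $X$, and let $\tau$ be any type. Obtain $D,\theta$ from Lemma 4.5. Cutting a path at its interior points in $N_D(\tau)$ shows that $X\cup N_D(\tau)$ is eliminable, with witness
$$\sigma\ \cup\ (\sigma\circ\sigma)\ \cup\ (\sigma\circ\theta\circ\sigma).$$

Now suppose that all types outside ${}^*X$ have rank at most $j$. We claim that only finitely many have rank exactly $j$. Otherwise, saturation gives a type $\tau$ outside ${}^*X$ such that every local set containing $\tau$ contains infinitely many of them.

For standard $D$, however, every type in ${}^*N_D(\tau)$ other than $\tau$ has smaller rank than $\tau$. Indeed, it can differ only by making a block standard or by putting two blocks in one tree. So $\tau$ would have rank greater than $j$, which proves the claim.

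Finitely many enlargements of $X$ therefore remove all types of rank $j$ from its complement. Doing this for $j=k,k-1,\dots,0$ shows that $V^k$ is eliminable, so $\rho^+$ is local. If $\rho$ is definable, then $\rho^+$ is also invariant under automorphisms, and Lemma 3.2(2) applies. ∎

The theorem also covers tuples with a finite control component: identify the control states with finitely many fixed vertices, and read off the result separately for each pair of states.

## 5. Completeness

Fix a semantics and a rule $\varphi\Rightarrow^\forall\varphi'$. A *state* is a configuration together with values for the free variables of the rule. Define:

- $\mathit{Init}$, the states matching $\varphi$;
- $\rho$, the transitions that start outside $\varphi'$, with those values unchanged;
- $\mathit{Bad}$, the states outside $\varphi'$ that have no successor.

These are definable. The rule is valid exactly when no state of $\mathit{Bad}$ is reachable from $\mathit{Init}$ by zero or more $\rho$-steps. An *invariant* is a set that contains $\mathit{Init}$, is closed under $\rho$, and avoids $\mathit{Bad}$. The following observation is implicit in [1]; see also [7].

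**Lemma 5.1.** *A rule with a definable invariant is derivable.*

*Proof.* Let the pattern $\psi$ define the invariant. Put $\chi=\psi\wedge\neg\varphi'$, and let $\mu$ be $\chi\Rightarrow^\forall\varphi'$.

Step gives $\vdash_{\{\mu\}}\chi\Rightarrow^\forall\psi$. Since $\psi$ implies $\chi\vee\varphi'$, Axiom, Reflexivity, Case Analysis and Consequence give $\{\mu\}\vdash\psi\Rightarrow^\forall\varphi'$. Transitivity and Circularity then give $\vdash\mu$. Finally, $\varphi$ implies $\chi\vee\varphi'$, so Reflexivity, Case Analysis and Consequence derive the rule. ∎

### 5.1. Completeness over Expanders

**Theorem 5.2.** *Let $G$ be an expander union. For every semantics over $G$ or over $G^\sim$, every valid rule has an invariant definable in that same structure, and is therefore derivable.*

*Proof.* The set $R$ of states reachable from $\mathit{Init}$ is definable in $G^\sim$ by Theorem 4.1. This settles the case of $G^\sim$.

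For $G$, let states have $k$ vertex coordinates. Choose $r$ and $g\ge8kr$ such that $R$ is invariant under $\equiv^\sim_{r,g}$, while $\mathit{Init}$, $\rho$ and $\mathit{Bad}$ are invariant under $\equiv_{r,g}$.

A *transplant* of a tuple $a$ is a tuple $a^\circ\equiv_{r,g}a$ whose coordinates outside $G_{\le g}$ all lie in one component. Every tuple of length at most $2k$ has one. To see this, group its coordinates outside $G_{\le g}$ by the transitive closure of "distance less than $r$". Each group lies in a ball of radius $2kr$ and so embeds isometrically in $\mathbb T$. Place copies of the groups far apart in a component of sufficiently large girth.

Transplants of $\equiv_{r,g}$-equivalent tuples are $\equiv^\sim_{r,g}$-equivalent. Hence, keeping the finite part of a state unchanged,
$$I=\{z: z^\circ\in R\}$$
is well defined and invariant under $\equiv_{r,g}$. It is also invariant under automorphisms. By Lemma 3.2(2), it is definable in $G$.

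Transplanting preserves membership in $\mathit{Init}$ and in $\mathit{Bad}$, so $I$ contains the former and avoids the latter. If $(z,z')\in\rho$, a transplant of the pair also belongs to $\rho$, and its two halves are transplants of $z$ and $z'$. Thus $I$ is closed under $\rho$. ∎

### 5.2. Completeness without a Decidable Encoding

Over an expander union, adding $\sim$ restores expressiveness. We now construct a graph for which no addition does so while keeping the theory decidable.

**Theorem 5.3 (Completeness without expressiveness).** *There is an effective admissible graph $G$ with the following properties.*

1. *Its theory is decidable. For every semantics over $G$, the proof system is complete. Validity is decidable uniformly in the semantics.*
2. *There is a semantics $\mathcal S_0$, with quantifier-free rules $l\wedge b\Rightarrow l'$, such that for every graph $H$ elementarily equivalent to $G$, every expansion of the model over $H$ that defines $\mathit{coreach}_{\mathit{false}}$ has an undecidable theory.*

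*Proof.* A *spine* is a simple path all of whose edges are bridges. There are finite connected cubic graphs with arbitrarily large girth and arbitrarily long spines. Start with a path and complete its degrees by attaching, through single edges, copies of a cubic graph of large girth with one edge subdivided.

*Construction.* Fix an effective expander union $X$. Enumerate all pairs consisting of a semantics and an all-path rule in the signatures under consideration. At stage $n\ge1$ we have a finite graph $F_n$ and a number $g_n$, and we have committed to $G_{\le g_n}=F_n$. Initially $F_1$ is empty and $g_1=0$.

Let $X_n$ be the disjoint union of $F_n$ and the components of $X$ of girth greater than $g_n$. This is an effective expander union, uniformly in $n$. By Theorem 5.2, for the $n$-th pair some sentence of one of the following forms is true in $X_n$:

- "there is a path of $j$ $\rho$-steps from $\mathit{Init}$ to $\mathit{Bad}$";
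- "the formula $\psi$ defines an invariant".

Find such a sentence using Lemma 3.2(3). By Lemma 3.2(1), compute $g\ge g_n$ such that it holds in every admissible $G$ with $G_{\le g}=(X_n)_{\le g}$.

Let $F_{n+1}$ consist of $(X_n)_{\le g}$ and one new component that has girth greater than $g$ and a spine of length $n$. Let $g_{n+1}$ be the girth of this component. The union $G$ of the graphs $F_n$ is effective and admissible, and it satisfies all the chosen sentences.

*Property (1).* Each rule is thus either invalid over $G$ or has a definable invariant, and the construction determines which. Lemmas 3.2(3) and 5.1 give the rest.

*Property (2).* Each component of $G$ is described by a sentence, so $H$ contains a copy of it. Hence $H$ has arbitrarily long spines.

Let $\mathit{Conn}(x,v,w)$ mean that some path from $x$ to $v$, possibly of length zero, avoids $w$. Put
$$\mathit{Next}_v(x,y)\ \equiv\ E(x,y)\wedge\mathit{Conn}(y,v,x).$$
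On a spine ending at $v$, the only $\mathit{Next}_v$-successor of a vertex is the next vertex of the spine, and $v$ has none.

Being the ends of a spine is definable from $\mathit{Conn}$. Put $Z=\{w:\neg\mathit{Conn}(u,v,w)\}$. Require that $\exists w\,\mathit{Conn}(u,v,w)$, and that each $x\in Z\setminus\{v\}$ has exactly one $\mathit{Next}_v$-successor, which again lies in $Z$.

The ends of a spine satisfy this condition. Conversely, assume the condition and take a simple path $u=s_0,\dots,s_m=v$. By induction, each $s_i$ lies in $Z$, and for $i<m$ its only successor is $s_{i+1}$. A cycle through the edge $s_is_{i+1}$ would give a second successor. So the path is a spine.

Fix a two-counter machine for which halting from $(j,0)$ is undecidable [13]. The semantics $\mathcal S_0$ has configurations $\langle q,u,v,x_1,x_2,z,w\rangle$ and simulates its instructions as follows.

- A zero test checks $x_i=u$.
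- An increment chooses a neighbour $y$ of $x_i$ and sets $(w,x_i,z):=(x_i,y,y)$. It then repeatedly moves $z$ to a neighbour other than $w$. It may proceed to the next instruction when $z=v$.
- A decrement does the same with $u$ in place of $v$.

One extra control state runs just the loop moving $z$, and may halt when $z=v$. Every non-halting configuration also has a transition to itself, and halting configurations have no transitions. Thus $\mathit{coreach}_{\mathit{false}}$ is the set of configurations that cannot halt. Through the extra control state, it defines $\mathit{Conn}$.

An increment can finish exactly when $\mathit{Next}_v$ relates the old and new values of $x_i$, and similarly for a decrement. If $u,v$ are the ends of a spine, the simulation is therefore exact while the counters fit on the spine. It cannot proceed past an overflow.

Consequently, the machine halts from $(j,0)$ if and only if there are a spine from $u$ to $v$ and a vertex $x$, reached from $u$ by $j$ applications of $\mathit{Next}_v$, such that
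$$\langle q_0,u,v,x,u,u,u\rangle\notin\mathit{coreach}_{\mathit{false}}.$$
In an expansion defining that set, this is a sentence computable from $j$. ∎

## 6. Conditional Rules

A *conditional rule* has a conclusion $l\Rightarrow l'$, a first-order side condition, and finitely many premises $l_i\Rightarrow l_i'$. All sides are configuration terms. The transition relation of a finite set of such rules is the least relation closed under their instances. Each premise thus stands for one transition, as in structural operational semantics. Validity is defined as before.

Over expander unions with $\sim$, the richer model anticipated in [1] becomes necessary at exactly two premises.

**Theorem 6.1.** *Let $G$ be an expander union.*

1. *A finite conditional semantics over $G^\sim$ with at most one premise per rule has a transition relation definable in $G^\sim$. It is therefore equivalent to an unconditional semantics.*
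2. *There is a finite conditional semantics over $G$, with at most two premises per rule, whose valid all-path rules are not recursively enumerable. Its transition relation is not definable in $G^\sim$, nor in any expansion with a decidable theory.*

*Hence, if $G^\sim$ has a decidable theory, no sound proof system whose derivations can be checked using that theory is complete for two-premise semantics.*

*Proof.* For (1), let $R_0$ be the set of transitions given by rules without premises. Let $\rho$ relate the premise of an instance of a one-premise rule to its conclusion. Both are definable. The transition relation is $R_0\cup\rho^+(R_0)$, which is definable by Theorem 4.1. If $\mathit{step}$ defines it, use the unconditional rule $\gamma\wedge\mathit{step}(\gamma,\gamma')\Rightarrow\gamma'$, with configuration variables $\gamma,\gamma'$.

For (2), abbreviate a transition $\langle J,\bar x\rangle\Rightarrow\langle\mathit{ok},\bar x\rangle$ by $J(\bar x)$, padding short tuples by repeating their last entry. Let $N(x,x_1,x_2,x_3)$ say that $x_1,x_2,x_3$ are distinct neighbours of $x$. Take the following rules, with side conditions in brackets:
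$$
\begin{aligned}
&\mathit{Le}(u,u,x,y)\\
&\mathit{Le}(u,v,x,y)\leftarrow \mathit{Lt}(u',v,x,y) &&[E(u,u')]\\
&\mathit{Lt}(u,v,x,y)\leftarrow \mathit{Le}(u,v,x_1,y),\ \mathit{Both}(u,v,x_2,x_3,y) &&[x\ne y\wedge N(x,x_1,x_2,x_3)]\\
&\mathit{Both}(u,v,x_2,x_3,y)\leftarrow \mathit{Le}(u,v,x_2,y),\ \mathit{Le}(u,v,x_3,y)\\
&\mathit{Succ}(u,v,x,y)\leftarrow \mathit{Lt}(u,v,x,y),\ \mathit{Le}(x',y,u,v) &&[E(x,x')]
\end{aligned}
$$
Then $\mathit{Le}$ holds exactly when $d(u,v)$ is finite and at most $d(x,y)$. Likewise, $\mathit{Lt}$ holds exactly when $d(u,v)$ is finite and less than $d(x,y)$. One direction follows by induction on derivations, using $\min_i d(x_i,y)=d(x,y)-1$ for $x\ne y$. The other follows by induction on $d(u,v)$. It follows that $\mathit{Succ}$ holds exactly when $d(x,y)=d(u,v)+1<\infty$.

The relation $\mathit{Le}$ compares arbitrarily large distances. It is therefore not local, and not definable in $G^\sim$.

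Every natural number is a distance in $G$, so a pair of vertices can represent a counter. For each state $q$ of the machine used in Theorem 5.3, introduce $H_q(p_1,p_2)$, where $p_1,p_2$ are such pairs. An increment of the first counter leading to $q'$ gives the rule
$$H_q(p_1,p_2)\leftarrow\mathit{Succ}(p_1,p_1'),\ H_{q'}(p_1',p_2).$$
A decrement uses $\mathit{Succ}(p_1',p_1)$ instead. A zero branch requires the two vertices of $p_1$ to be equal. The second counter is treated in the same way, and the halting state has a rule without premises.

When $d(u,v)=j$, the transition $H_{q_0}(u,v,u,u)$ exists exactly when the machine halts from $(j,0)$. So any expansion defining the transition relation has an undecidable theory.

Finally, add a self-loop at each configuration with control state $H_{q_0}$. This affects no premise. The rule
$$\langle H_{q_0},u,v,u,u\rangle\wedge d(u,v)=j\ \Rightarrow^\forall\ \mathit{false}$$
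is valid exactly when the machine does not halt from $(j,0)$. The valid rules are therefore not recursively enumerable. Derivations checkable using a decidable theory are enumerable, which gives the last assertion. ∎

## 7. Related Work

**Completeness and expressiveness.** The closest results are the relative completeness theorem of [1] and the example of Bergstra and Tucker [3]. The latter concerns deterministic while programs, whereas our languages use non-deterministic choice essentially. Theorem 5.3 excludes definability of *coreach* in all elementarily equivalent models and in all their expansions with decidable theories. Rusu and Nowak [7] prove completeness for reachability calculi whose assertions are arbitrary state predicates, so definability does not arise there.

Lipton [4], and Clarke, German and Halpern [5], use a dichotomy for suitable deterministic languages: an expressive interpretation either defines arithmetic or bounds the number of states that each program visits. The example of Section 3 shows that this dichotomy fails for our languages over $G^\sim$, when $G$ is an effective expander union. The enumerability argument in Theorem 6.1 follows Clarke [14], who used finite interpretations.

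**Logics with transitive closure.** Grädel and McColm [12] give classes of graphs on which deterministic transitive closure adds nothing to FOL. Gurevich, Immerman and Shelah [10] construct classes with unbounded inductions on which least fixed-point logic collapses to FOL. As Bhaskar and Kruckman [11] observe, such classes interpret initial segments of arithmetic. Theorem 4.1 covers unrestricted transitive closure of every arity, on every expander union.

**Techniques.** The decomposition of the non-backtracking operator is known; see Lubetzky and Peres [8]. Finding disjoint paths in expanders by random walks goes back to Broder, Frieze and Upfal [9]. Section 4.4 combines Kleene's state elimination with a Cantor–Bendixson argument. The rules for $\mathit{Le}$ adapt the stage comparison technique [16].

## 8. Conclusion and Future Work

For unconditional semantics, all-path reachability logic can be complete over a model with a decidable theory even when every encoding of *coreach* forces undecidability. For conditional semantics with two premises, no sound effective extension is relatively complete over all expressive models.

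Our positive results concern configurations with a fixed number of vertex variables, and they give no bound on the size of derivations. The two-sided spectral assumption cannot simply be dropped from Theorem 4.1: on a union of bipartite graphs, parity of distance is obtained by transitive closure and is not local. It remains open exactly which admissible graphs make the proof system complete.
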